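\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\win}[1]{\langle #1\rangle}

\title[A converse of the sufficient optimality condition]{A converse of the sufficient optimality condition for delayed state-linear optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum principle is sufficient for optimality when the system is state-linear and the state cost is convex. We prove a converse. Consider a smooth autonomous system with finitely many constant delays in state and control, commensurable or not. It starts at an equilibrium with an interior control value and a weakly controllable linearization. Fix one state cost with a strict minimum there. Extremals near the equilibrium are optimal among the processes near it, for all horizons, time weights of the state cost and control costs, if and only if a local change of state variables with finite memory makes the system state-linear and the cost convex. Otherwise, some of these problems have strict strong local minimizers that are not global. For analytic systems of linear growth we obtain a global version. For point targets we classify the systems with the analogous local property by a triangular normal form.
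\end{abstract}

\maketitle

% -------------------------------

\section{Introduction}

Optimal control problems with time delays are commonly solved by computing an extremal, that is, a solution of the conditions of the maximum principle. These conditions are well understood. For commensurable delays they follow from a reduction to a non-delayed problem, as in the works of Guinn \cite{Guinn} and of G\"ollmann, Kern and Maurer \cite{GKM}. For arbitrary constant delays they were obtained by Boccia and Vinter \cite{BV}, who built on ideas of Warga and Zhu \cite{WZ}. It is much harder to know whether a computed extremal is optimal.

There is one classical situation in which nothing remains to be checked. In \cite[Section~5.2]{LM}, Lee and Markus show that extremals are optimal if the system is linear in the state and the state cost is convex. The control may enter the system and the cost through arbitrary separate terms. Chyung and Lee treat linear systems with a state delay in \cite{CL}, and Kharatishvili and Tadumadze treat quasi-linear delayed problems in \cite{KT}. In \cite{LST}, Lemos-Pai\~ao, Silva and Torres consider state-linear problems with one delay in the state and another in the control; see also their survey \cite{Survey}. All these works assume linearity. They leave open whether it is only a convenient hypothesis, or whether other delayed systems enjoy the same theorem.

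Several lines of research come close to this question. Mangasarian's theorem \cite{Man} applies to non-linear systems, but its concavity hypothesis involves the adjoint function and so depends on the problem at hand. Generalized invexity, as in the work of de Oliveira and Silva \cite{OS}, characterizes the individual problems whose extremals are optimal. It does so through a condition on pairs of processes, and does not determine the form of the system. In geometric control theory, Krener \cite{Krener} characterizes by Lie brackets the non-delayed systems that are linear in suitable coordinates. Califano, M\'arquez-Mart\'{\i}nez and Moog \cite{CMM1,CMM2} do the same for commensurable delays, with extended Lie brackets and bicausal changes of coordinates. These last works are not concerned with optimality.

We prove that linearity and convexity are both necessary, up to a change of state variables. Our systems are smooth and autonomous, have arbitrary constant delays, and start at an equilibrium with an interior control value and a weakly controllable linearization. We fix a single state cost, with a strict minimum at the equilibrium. The horizon, the time weight of that cost and the control cost are allowed to vary. Near the equilibrium there are then only two possibilities (Theorem~\ref{thm:main}).
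\begin{itemize}
\item A change of variables $z(t)=\Phi(x(t),x(t-\tau_1),\ldots,x(t-\tau_N))$, with an inverse of the same form, makes the system state-linear and the cost convex. Every extremal is then optimal among the processes near the equilibrium.
\item Some problem of the family has a strict strong local minimizer that is not optimal among those processes. Thus no test of local minimality, of whatever order, guarantees global optimality throughout the family.
\end{itemize}
Theorem~\ref{thm:global} is a global version for analytic systems of linear growth. For control-affine systems of linear growth with a compact convex control set, mere uniqueness of optimal controls, for all quadratic tracking costs on the control, already forces the first possibility (Corollary~\ref{cor:unique}). Theorem~\ref{thm:point} gives the local classification for point targets. It includes systems that no memoryless change of variables makes state-linear.

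The main step is to deduce the commutation of certain vector fields from the optimality of extremals. It differentiates switching functions, as in the theory of singular controls \cite{Goh}, along a version of Guinn's system indexed by the group that the delays generate. The passage from commutation to coordinates is a counterpart of \cite{CMM1,CMM2,Krener} for arbitrary delays and non-affine controls.

Section~\ref{sec:problem} states the problems and recalls the known sufficient condition. Section~\ref{sec:linear} introduces the changes of variables and the brackets. The results are stated and proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

% -------------------------------

\section{Delayed optimal control problems}
\label{sec:problem}

Fix delays $0=r_0<r_1<\cdots<r_k$, where $k\geq0$, and a set $\Omega\subseteq\R^m$ containing $0$.

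\begin{notation}
For a function $x$ of time, $x[t]=(x(t-r_0),\ldots,x(t-r_k))$. Values of $x[t]$ and $u[t]$ are written $y=(y_0,\ldots,y_k)$ and $v=(v_0,\ldots,v_k)$. We write $\partial_i$ for the derivative with respect to the state argument of index $i$. Adjoint vectors are rows. Unless stated otherwise, balls are open and centred at the origin.
\end{notation}

We study the system
\begin{equation}
\label{sys}
\dot x(t)=f(x[t],u[t]),\qquad x(t)=0,\ u(t)=0\ \text{ for } t\leq0,
\end{equation}
where $f:\R^{n(k+1)}\times\R^{m(k+1)}\to\R^n$ is of class $C^\infty$ and $f(0,0)=0$. A \emph{control} is a bounded measurable function with values in $\Omega$. A \emph{process} $(x,u)$ on $[0,T]$ is a control together with its response. It is \emph{in} $U\subseteq\R^n$ if $x$ takes its values in $U$.

Fix also a $C^1$ function $f^0:\R^{n(k+1)}\to\R$. A problem (P) is to minimize
\begin{equation*}
C[u]=\int_0^T q(t)f^0(x[t])+g^0(t,u[t])\,dt
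\end{equation*}
subject to \eqref{sys}, with $x(T)$ free. Its data are the horizon $T>0$, a continuous weight $q\geq0$ and a continuous function $g^0$. In a problem (Q) we take $q=0$ and prescribe $x(T)$.

\begin{definition}
A feasible process $(x,u)$ is an \emph{extremal} if there is a solution $\eta$ of the \emph{adjoint system}
\begin{equation}
\label{adj}
\dot\eta(t)=\sum_{i:\ t+r_i\leq T}\Big(q(t+r_i)\,\partial_if^0(x[t+r_i])-\eta(t+r_i)\,\partial_if(x[t+r_i],u[t+r_i])\Big)
\end{equation}
such that $H(t,v)=\eta(t)f(x[t],v)-g^0(t,v)$ satisfies the \emph{maximality condition}
\begin{equation}
\label{max}
\int_0^TH(t,u[t])\,dt\geq\int_0^TH(t,\tilde u[t])\,dt\quad\text{for every control }\tilde u.
\end{equation}
For (P) we require $\eta(T)=0$. For (Q) the value $\eta(T)$ is free.
\end{definition}

These are the conditions of \cite{BV} in normal form. A feasible process is \emph{optimal in $U$} if no feasible process in $U$ costs less. It is a \emph{strict strong local minimizer} if every other feasible process whose state is uniformly close enough to its own costs more.

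A \emph{mixture} $\mu$ consists of controls $u_1,\ldots,u_p$ and weights $\mu_i\geq0$ with sum one. Its response $x^\mu$ solves $\dot x=\sum_i\mu_if(x[t],u_i[t])$ with zero initial function. Given processes $(x,u)$ and $(\tilde x,\tilde u)$, mix $u$ and $\tilde u$ with weights $1-s$ and $s$. The derivative $\xi$ of the response at $s=0$ solves
\begin{equation}
\label{var}
\dot\xi(t)=D_yf(x[t],u[t])\,\xi[t]+f(x[t],\tilde u[t])-f(x[t],u[t]),\qquad \xi(t)=0\ \text{ for }t\leq0.
\end{equation}
To the same pair of processes we associate
\begin{equation*}
E(t)=f^0(\tilde x[t])-f^0(x[t])-Df^0(x[t])\,\xi[t].
\end{equation*}
Integrating the derivative of $\eta\xi$ gives, for every solution $\eta$ of \eqref{adj},
\begin{equation}
\label{incr}
C[\tilde u]-C[u]=\eta(T)\xi(T)+\int_0^Tq(t)E(t)\,dt+\int_0^T H(t,u[t])-H(t,\tilde u[t])\,dt.
\end{equation}
If $f(y,v)=\sum_iA_iy_i+g(v)$, then $\xi=\tilde x-x$, and \eqref{incr} yields the known result.

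\begin{theorem}[Cf.\ \cite{LM,LST}]
\label{thm:known}
If $f(y,v)=\sum_iA_iy_i+g(v)$ and $f^0$ is convex, then every extremal of every problem (P) or (Q) is optimal.
\end{theorem}

\begin{remark}
In \cite{LST}, maximality is imposed on one value $u(t)$ at a time. This is equivalent to \eqref{max} when the delayed controls enter additively. In general it is too weak for sufficiency. Take $\dot x=0$, $f^0=x(t)$, $\Omega=[0,1]$, $T=4$ and $g^0=u(t)-2u(t)u(t-1)$. The control $u=0$ satisfies the pointwise condition and costs $0$, whereas $u=1$ costs $-2$. For this reason we use \eqref{max}.
\end{remark}

% -------------------------------

\section{State-linearizable delayed systems}
\label{sec:linear}

Let $\Gamma$ be the additive subgroup of $\R$ generated by the delays. It is countable, and may be dense. Put
\begin{equation*}
A_i=\frac{\partial f}{\partial y_i}(0,0),\qquad B_i=\frac{\partial f}{\partial v_i}(0,0),\qquad g(v)=f(0,v).
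\end{equation*}
Denote by $z^u$ the solution of the state-linear system
\begin{equation}
\label{lin}
\dot z(t)=\sum_{i=0}^kA_iz(t-r_i)+g(u[t]),\qquad z(t)=0\ \text{ for }t\leq0.
\end{equation}
For a mixture, put $z^\mu=\sum_i\mu_iz^{u_i}$. Given $0=\tau_0<\cdots<\tau_N$ in $\Gamma$, write $x\win t=(x(t-\tau_0),\ldots,x(t-\tau_N))$.

\begin{definition}
\label{def:lin}
System \eqref{sys} is \emph{state-linearizable} if there are such $\tau_j$, a ball $U\subset\R^n$, and smooth $\R^n$-valued maps $\Phi,\Psi$ defined near $0\in\R^{n(N+1)}$, with the following properties. Both maps vanish at $0$ and have derivative $(I,0,\ldots,0)$ there. For arbitrary functions $x:\R\to U$ and $u:\R\to\Omega$, the function $z(t)=\Phi(x\win t)$ satisfies $x(t)=\Psi(z\win t)$ and
\begin{equation}
\label{conj}
\sum_{j=0}^N\partial_j\Phi(x\win t)\,f(x[t-\tau_j],u[t-\tau_j])=\sum_{i=0}^kA_iz(t-r_i)+g(u[t]).
\end{equation}
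\end{definition}

The control is not transformed, so no feedback is involved. By \eqref{conj}, every mixture whose response stays in $U$ satisfies
\begin{equation}
\label{repr}
x^\mu(t)=\Psi(z^\mu\win t).
\end{equation}
Differentiating in the weights we get, for two processes in $U$,
\begin{equation}
\label{transfer}
\xi(t)=D\Psi(z^u\win t)\big(z^{\tilde u}\win t-z^u\win t\big).
\end{equation}
Let $z\{t\}$ list the values of $z$ at the distinct instants among the $t-r_i-\tau_j$. Substituting $x(t)=\Psi(z\win t)$ defines the \emph{transformed cost} $\Lambda$ by $f^0(x[t])=\Lambda(z\{t\})$. Then \eqref{transfer} gives
\begin{equation}
\label{Elin}
E(t)=\Lambda(z^{\tilde u}\{t\})-\Lambda(z^u\{t\})-D\Lambda(z^u\{t\})\big(z^{\tilde u}\{t\}-z^u\{t\}\big).
\end{equation}

We now describe a test for state-linearizability. Elements of $\Gamma$ are called \emph{sites}. A \emph{local function} of $\bx=(x_\gamma)\in(\R^n)^\Gamma$ is a smooth function of finitely many $x_\gamma$. The words ``near $\bo$'' mean on $U^\Gamma$ for some ball $U$.

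A \emph{field} is a family $Y=(Y_\gamma)_{\gamma\in\Gamma}$ of $\R^n$-valued local functions such that $Y_\gamma$ depends only on sites $\leq\gamma$. Fields act on local functions and have brackets:
\begin{equation*}
Y\chi=\sum_\gamma\frac{\partial\chi}{\partial x_\gamma}Y_\gamma,\qquad [Y,Z]_\gamma=YZ_\gamma-ZY_\gamma,\qquad \ad_YZ=[Y,Z].
\end{equation*}
A field is \emph{carried} by a finite set $S$ if its components vanish off $S$ and depend only on sites in $S$. It is then an ordinary vector field on $(\R^n)^S$. For $\bu\in\Omega^\Gamma$ define
\begin{equation*}
F^\bu_\gamma(\bx)=f\big((x_{\gamma-r_i})_i,(u_{\gamma-r_i})_i\big),\qquad F=F^{\bo},\qquad G^\bu=F^\bu-F.
\end{equation*}
Let $S_p$ be the set of sites reached from $S$ in at most $p$ steps $\pm r_i$. If $\bu$ vanishes off $S$, then $\ad_F^lG^\bu$ is carried by $S_{2l+2}$. Our test is the following condition.

\begin{itemize}
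\item[(B)] For every finite $S\subset\Gamma$ and every $j\leq2n-1$ there is a ball $U$ such that $[G^{\bu'},\ad_F^jG^{\bu}]=0$ on $U^\Gamma$, for all $\bu,\bu'\in\Omega^\Gamma$ that vanish off $S$.
\end{itemize}

% -------------------------------

\section{Main results}
\label{sec:main}

Put $A(\lambda)=\sum_iA_ie^{-\lambda r_i}$ and $B(\lambda)=\sum_iB_ie^{-\lambda r_i}$.

\begin{assump}[Weak controllability]
\label{as:rank}
The origin is an interior point of $\Omega$, and the matrix $[B(\lambda),A(\lambda)B(\lambda),\ldots,A(\lambda)^{n-1}B(\lambda)]$ has rank $n$ for some $\lambda\in\mathbb{C}$.
\end{assump}

\begin{assump}[Strict minimum]
\label{as:cost}
We have $f^0(0)=0$. For $y$ near $0$ we have $f^0(y)\geq0$, with strict inequality if $y_0\neq0$.
\end{assump}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:rank} and \ref{as:cost}, the following are equivalent.
\begin{itemize}
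\item[(a)] There is a ball $U$ such that, for every problem (P), every extremal in $U$ is optimal in $U$.
\item[(b)] There is a ball $U$ such that, for every problem (P), every extremal in $U$ that is a strict strong local minimizer is optimal in $U$.
\item[(c)] System \eqref{sys} is state-linearizable and $\Lambda$ is convex near $0$.
\end{itemize}
Moreover, \eqref{sys} is state-linearizable if and only if (B) holds. If $f$ is affine in $v$, it suffices to assume (b) for functions $g^0$ that are convex in $v$.
\end{theorem}

We say that $f$ has \emph{linear growth} if $|f(y,v)|\leq c(v)(1+|y|)$ with $c$ locally bounded. All responses then exist for all times.

\begin{theorem}
\label{thm:global}
Let Assumptions~\ref{as:rank} and \ref{as:cost} hold, and let $f$ be real analytic with linear growth.
\begin{enumerate}
\item If \eqref{sys} is state-linearizable, the germ of $\Psi$ extends so that \eqref{repr} holds for all mixtures. This defines $\Lambda$ on the convex hull $\mathcal Z$ of all the points $z^u\{T\}$, $T>0$.
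\item Every extremal of every problem (P) is optimal among all processes if and only if \eqref{sys} is state-linearizable and $\Lambda$ is convex on $\mathcal Z$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:unique}
Let Assumptions~\ref{as:rank} and \ref{as:cost} hold. Let $f$ be affine in $v$ with linear growth, and let $\Omega$ be compact and convex. If condition (c) of Theorem~\ref{thm:main} fails, then there are $T$, $q$ and $u_d\in L^2([0,T],\R^m)$ such that
\begin{equation*}
\int_0^Tq(t)f^0(x[t])+|u(t)-u_d(t)|^2\,dt
\end{equation*}
has at least two global minimizers.
\end{corollary}

\begin{theorem}
\label{thm:point}
Under Assumption~\ref{as:rank}, the following are equivalent.
\begin{itemize}
\item[(a)] There is a ball $U$ such that, for every problem (Q), every extremal in $U$ is optimal in $U$.
\item[(b)] System \eqref{sys} is state-linearizable, and near the origin the change of variables satisfies
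\begin{equation}
\label{normal}
z(t)=\phi(x(t))+\sum_{j=1}^NC_j(x(t))\,z(t-\tau_j).
\end{equation}
Here $\phi$ and $C_j$ are smooth, $\phi(0)=0$, $D\phi(0)=I$, $C_j(0)=0$, and all the matrices $C_j(x)$ are strictly lower triangular in one fixed basis.
\end{itemize}
In particular, for $n=1$ or $k=0$ the change of variables in (b) is $z(t)=\phi(x(t))$.
\end{theorem}

Assumption~\ref{as:rank} is in force for the rest of this section.

\subsection{Consequences of sufficiency}

We first show that the state can be prescribed independently at finitely many instants.

\begin{lemma}
\label{lem:interp}
Let $a_1,\ldots,a_p$ be distinct real numbers. For every large enough $\theta$ and every finite $\Sigma\subset\R$, there are $v_1,\ldots,v_{np}\in C_c^\infty((0,\infty)\setminus\Sigma,\R^m)$ with the following property. If $x_c$ is the response to $u_c=\sum_ic_iv_i$, then both $c\mapsto(x_c(\theta+a_j))_j$ and $c\mapsto(z^{u_c}(\theta+a_j))_j$ are local diffeomorphisms at $c=0$.
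\end{lemma}

\begin{proof}
Systems \eqref{sys} and \eqref{lin} have the same linearization at the origin. Let $y_v$ be its response to $v\in C_c^\infty((0,\infty),\R^m)$. The spaces $V_\theta=\{(y_v(\theta+a_j))_j\}$ increase with $\theta$, because $v$ can be translated to the right.

Suppose that none of them equals $\R^{np}$. Then there are rows $p_j$, not all zero, with $\sum_jp_jy_v(t+a_j)=0$ for all $t$ and $v$. Put $P(\lambda)=\sum_jp_je^{\lambda a_j}$. The Laplace transform gives, on a vertical line far to the right,
\begin{equation*}
0=P(\lambda)(\lambda I-A(\lambda))^{-1}B(\lambda)=\sum_{l\geq0}\lambda^{-l-1}P(\lambda)A(\lambda)^lB(\lambda).
\end{equation*}
On this line $P$, $A$ and $B$ are bounded. So the first of the functions $PA^lB$ that is not identically zero would tend to zero along the line. This is impossible for a finite exponential sum. Hence all $PA^lB$ vanish. Assumption~\ref{as:rank} then gives $P=0$ on an open set, a contradiction.

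Thus $V_\theta=\R^{np}$ for large $\theta$. The functions $v$ supported away from $\Sigma$ are dense in $L^1$, so they give the same space. The inverse function theorem concludes the proof.
\end{proof}

\begin{lemma}
\label{lem:E}
Let $U$ be a ball or $\R^n$. If $U$ has the property in Theorem~\ref{thm:main}(a), then $E(T)\geq0$ for all pairs of processes in $U$. If it has the property in Theorem~\ref{thm:main}(b), the same holds for the pairs in which $u$ is continuous on $(-\infty,T]$.
\end{lemma}

\begin{proof}
Suppose that $E(T)<0$. Since $E$ is continuous, there is a weight $q$ with $\int_0^TqE<0$. Let $\eta$ solve \eqref{adj} with $\eta(T)=0$; it does not depend on $g^0$. For $g^0(t,v)=\eta(t)f(x[t],v)$ we have $H=0$. So $(x,u)$ is an extremal, and it is not optimal in $U$ by \eqref{incr}. This proves the first assertion.

Now let $u$ be continuous. Let $K$ be a closed ball whose interior contains all the points $x[t]$. Put
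\begin{gather*}
\rho(t,v)=|v-u[t]|+\|f(\cdot,v)-f(\cdot,u[t])\|_{C^1(K)},\\
g^0(t,v)=\eta(t)f(x[t],v)+\varepsilon\rho(t,v).
\end{gather*}
This $g^0$ is continuous, and it is convex in $v$ if $f$ is affine in $v$. Since $H=-\varepsilon\rho$, the process $(x,u)$ is an extremal. Fix $\varepsilon>0$ so small that \eqref{incr} still gives $C[\tilde u]<C[u]$.

It remains to show that $(x,u)$ is a strict strong local minimizer. Let $(\hat x,\hat u)$ be another process, with $d=\|\hat x-x\|_\infty$ small. Let $\hat\xi$ and $\hat E$ be the associated functions, and put $R=\int_0^T\rho(t,\hat u[t])\,dt>0$. Gronwall's inequality gives $d=O(R)$. The function $\hat x-x-\hat\xi$ solves the homogeneous part of \eqref{var} with a forcing term bounded by a constant times $d^2+d\,\rho(t,\hat u[t])$. It is therefore $O(d^2+dR)$. Hence
\begin{equation*}
\|\hat E\|_\infty=o(d)+O(d^2+dR)=o(1)R\quad\text{as }d\to0.
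\end{equation*}
By \eqref{incr}, $C[\hat u]-C[u]\geq\varepsilon R/2$ for small $d$.
\end{proof}

Call a process $(x,u)$ \emph{regular} if $u$ is continuous with values in the interior of $\Omega$, and if $x[T]$ depends submersively on $c$, at $c=0$, when $u$ is replaced by $u+\sum_ic_iv_i$ for suitable $v_i\in C_c^\infty((0,\infty),\R^m)$. We shall derive state-linearizability from the following property.

\begin{itemize}
\item[(R)] There is a ball $U$ such that $\xi(T)=0$ whenever $(x,u)$ and $(\tilde x,\tilde u)$ are processes in $U$, the first is regular, and $x[T]=\tilde x[T]=0$.
\end{itemize}

\begin{lemma}
\label{lem:R}
Assumption~\ref{as:cost} and condition (b) of Theorem~\ref{thm:main} imply (R).
\end{lemma}

\begin{proof}
Fix a row $p$. For $\varepsilon>0$, let $y^\varepsilon$ minimize $f^0(y)-\varepsilon py_0+\varepsilon|y|^2$ over a closed ball on which Assumption~\ref{as:cost} holds. The minimum is at most $0$. So $f^0(y^\varepsilon)\leq\varepsilon py_0^\varepsilon$ and $|y^\varepsilon|^2\leq py_0^\varepsilon$. As $\varepsilon\to0$, the first inequality gives $y_0^\varepsilon\to0$, and the second then gives $y^\varepsilon\to0$. For small $\varepsilon$ the minimizer is therefore interior, and
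\begin{equation*}
Df^0(y^\varepsilon)\,y=\varepsilon\,(py_0-2y^\varepsilon\cdot y)\quad\text{for all }y.
\end{equation*}
By regularity, there are continuous controls $u^\varepsilon$, converging uniformly to $u$, whose responses lie in $U$ and satisfy $x^\varepsilon[T]=y^\varepsilon$. Apply Lemma~\ref{lem:E} to $u^\varepsilon$ and $\tilde u$. Since $f^0(\tilde x[T])=0\leq f^0(y^\varepsilon)$, we get
\begin{equation*}
p\,\xi^\varepsilon(T)-2y^\varepsilon\cdot\xi^\varepsilon[T]\leq0.
\end{equation*}
In the limit, $p\,\xi(T)\leq0$. As $p$ is arbitrary, $\xi(T)=0$.
\end{proof}

\subsection{Commutation of the fields}

The idea of the next proof is that (R) makes a second variation have finite rank. A non-zero bracket would contribute a multiplication operator, which is incompatible with finite rank.

\begin{proposition}
\label{prop:comm}
Property (R) implies (B).
\end{proposition}

\begin{proof}
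Fix $S$ and $j$. For $\bu,\bu'$ vanishing off $S$, put
\begin{equation*}
G^1=G^\bu,\quad G^2=G^{\bu'},\quad Y^l=\ad_F^lG^1,\quad W=[G^2,Y^j],\quad S'=S_{2j+4}.
\end{equation*}
The field $W$ is carried by $S'$. We run through the sites $\beta\in S'$ in increasing order and prove that $W_\beta=0$ near $\bo$, on a ball independent of $\bu$ and $\bu'$. Assume this for the sites before $\beta$.

\smallskip
\emph{Step 1: reference processes.}
Choose $\delta>0$ outside $\Gamma$, smaller than every positive delay and than every distance between two points of $S'$. Apply Lemma~\ref{lem:interp} to the distinct numbers
\begin{equation*}
\gamma\quad(\gamma\in S',\ \gamma\leq\beta),\qquad \beta+\delta-r_i\quad(0\leq i\leq k).
\end{equation*}
Take $\theta=\theta_0$ so large that $\Sigma=\theta_0+S'$ lies in $(0,\infty)$, and put $T=\theta_0+\beta+\delta$. We obtain controls $u_{a,b}$, depending smoothly on small parameters $a$ and $b$, whose responses satisfy
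\begin{equation*}
x(\theta_0+\gamma)=a_\gamma\quad(\gamma\in S',\ \gamma\leq\beta),\qquad x[T]=b.
\end{equation*}
These processes are regular and lie in the ball of (R). They do not depend on $\bu,\bu'$.

Choose $J=[\theta_0,\theta_0+\delta']$, with $0<\delta'<\delta$, such that all $u_{a,b}$ vanish on $J+S'$. The intervals $J+\gamma$, $\gamma\in S'$, are disjoint. They lie in $(0,T)$ if $\gamma\leq\beta$, and after $T$ otherwise. From now on $a$ is fixed, and the \emph{reference process} is the one with control $u_{a,0}$.

\smallskip
\emph{Step 2: the second variation.}
Write $\bx(\theta)=(x(\theta+\gamma))_\gamma$. For $w\in L^1(J,\R^2)$, extended by zero, consider on $[0,T]$ the equation
\begin{equation}
\label{relaxed}
\dot x(t)=f(x[t],u_{a,b}[t])+\sum_{\gamma\in S'}\sum_{i=1}^2w_i(t-\gamma)\,G^i_\gamma(\bx(t-\gamma)),
\end{equation}
with zero initial function. Each $G^i_\gamma(\bx(t-\gamma))$ is a function of $x[t]$. By the implicit function theorem applied to the integral equation, the solution $x^{b,w}\in C([0,T],\R^n)$ depends smoothly on $(b,w)$ near $(0,0)$. Since $x^{b,0}[T]=b$, the equation $x^{b,w}[T]=0$ has a locally unique solution $b=b(w)$, which is smooth and satisfies $b(0)=0$.

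Let $\xi^{b,w}$ solve \eqref{var} along the reference process, with $f(x[t],\tilde u[t])$ replaced by the right-hand side of \eqref{relaxed} evaluated at the reference state. It is affine in $w$. The smooth map
\begin{equation*}
\mathcal R(b,w)=x^{b,w}(T)-\xi^{b,w}(T)
\end{equation*}
vanishes at $(0,0)$ together with its first derivative.

Suppose that $w$ takes only the values $(0,0)$, $(1,0)$ and $(0,1)$. Then \eqref{relaxed} is system \eqref{sys} with an ordinary control. At $\theta+\gamma$, for $\theta\in J$ and $\gamma\in S$, this control equals $0$, $u_\gamma$ or $u'_\gamma$ according to the value of $w(\theta)$. Elsewhere it equals $u_{a,b}$. If $\|w\|_1$ is small, (R) gives
\begin{equation}
\label{Rzero}
\mathcal R(b(w),w)=0.
\end{equation}

Now let $w$ be small in $L^1$, with $w_1,w_2\geq0$ and $w_1+w_2\leq1$. It is a weak$^*$ limit in $L^\infty$ of three-valued functions $w^\nu$ as above, which are also small in $L^1$. Along a subsequence, $b(w^\nu)$ converges and the equi-Lipschitz solutions converge uniformly. As \eqref{relaxed} is affine in $w$, the limit solves \eqref{relaxed}. It satisfies $x[T]=0$, so $b(w^\nu)\to b(w)$. The functions $\xi^{b(w^\nu),w^\nu}$ converge as well. Hence \eqref{Rzero} holds for this $w$.

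Consequently, the Hessian at $0$ of $w\mapsto\mathcal R(b(w),w)$ vanishes on the cone of bounded non-negative functions. By polarization, linearity and density, it vanishes on all of $L^1\times L^1$. Write $x^w=x^{0,w}$. Since $D\mathcal R(0,0)=0$ and $\xi^{0,w}$ is affine in $w$, we conclude that
\begin{equation}
\label{hess}
D_w^2\,x^w(T)\big|_{w=0}=0\quad\text{on }\ker Db(0)\times\ker Db(0).
\end{equation}
The subspace $\ker Db(0)$ has finite codimension.

\smallskip
\emph{Step 3: switching functions.}
Fix a row $p$. Let $\eta^w$ solve the adjoint system of \eqref{relaxed} along $x^w$, with $q=0$ and $\eta^w(T)=p$. It also depends smoothly on $w$. For a field $Y$ carried by $S'$ and $\theta\in J$, put
\begin{equation*}
\sigma^w_Y(\theta)=\sum_{\gamma\in S',\ \gamma\leq\beta}\eta^w(\theta+\gamma)\,Y_\gamma(\bx^w(\theta)).
\end{equation*}
Only values of $x^w$ before $T$ occur here. By the usual adjoint identity, the derivative of $w\mapsto p\,x^w(T)$ in the direction $(h_1,h_2)$ is
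\begin{equation}
\label{grad}
\int_J h_1\sigma^w_{G^1}+h_2\sigma^w_{G^2}\,d\theta.
\end{equation}

Let $\tilde F=F+w_1(\theta)G^1+w_2(\theta)G^2$. For $\theta\in J$ and $\gamma\in S_{2j+3}$ we have $u_{a,0}[\theta+\gamma]=0$. So the right-hand side of \eqref{relaxed} at time $\theta+\gamma$ is $\tilde F_\gamma(\bx(\theta))$. For $\gamma\in S_{2j+2}$ with $\gamma\leq\beta$, it follows that
\begin{equation*}
\dot x^w(\theta+\gamma)=\tilde F_\gamma,\qquad
\dot\eta^w(\theta+\gamma)=-\sum_{\gamma'\in S',\ \gamma'\leq\beta}\eta^w(\theta+\gamma')\frac{\partial\tilde F_{\gamma'}}{\partial x_\gamma}.
\end{equation*}
For $l\leq j$, the field $Y^l$ is carried by $S_{2j+2}$. The product rule then gives
\begin{equation}
\label{switch}
\frac{d}{d\theta}\sigma^w_{Y^l}=\sigma^w_{Y^{l+1}}+w_1\sigma^w_{[G^1,Y^l]}+w_2\sigma^w_{[G^2,Y^l]}\quad\text{a.e.\ on }J.
\end{equation}

Define bounded operators $\mathcal H_l:L^1(J)\to C(J)$, for $l\leq j+1$, by
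\begin{equation*}
\mathcal H_lh=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\sigma_{Y^l}^{(0,\varepsilon h)}.
\end{equation*}
Differentiating the integral form of \eqref{switch} with respect to $w$, we obtain
\begin{equation}
\label{ladder}
\frac{d}{d\theta}\mathcal H_lh=\mathcal H_{l+1}h+h\,\sigma^0_{[G^2,Y^l]},\qquad l\leq j.
\end{equation}

\smallskip
\emph{Step 4: the brackets vanish.}
By \eqref{hess} and \eqref{grad}, $\int_Jh'\,\mathcal H_0h\,d\theta=0$ whenever $(h',0)$ and $(0,h)$ belong to $\ker Db(0)$. Thus $\mathcal H_0$ maps a subspace of finite codimension into a space of finite dimension. Its kernel $\mathcal N$ therefore has finite codimension.

Suppose that $\mathcal H_l=0$ on $\mathcal N$ for some $l\leq j$, and let $\sigma=\sigma^0_{[G^2,Y^l]}$. By \eqref{ladder}, $|h\sigma|\leq c\|h\|_1$ almost everywhere for all $h\in\mathcal N$, with a fixed $c>0$. If the continuous function $\sigma$ is not zero, then $|\sigma|\geq\kappa>0$ on an interval $J'$ of length less than $\kappa/c$. The space $\mathcal N$ contains some $h\neq0$ supported in $J'$. Integration gives $\kappa\|h\|_1\leq c|J'|\,\|h\|_1$, which is absurd. So $\sigma=0$, and \eqref{ladder} shows that $\mathcal H_{l+1}=0$ on $\mathcal N$.

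By induction on $l$, we get $\sigma^0_W(\theta_0)=0$. For small $a$ the terms with $\gamma<\beta$ vanish by hypothesis, and so
\begin{equation*}
\eta^0(\theta_0+\beta)\,W_\beta(a)=0.
\end{equation*}
The interval $[\theta_0+\beta,T]$ is shorter than every positive delay. On it the adjoint system is a linear ordinary differential equation. Hence $\eta^0(\theta_0+\beta)$ takes every value as $p$ varies, and $W_\beta(a)=0$. The required smallness of $a$ did not depend on $\bu$ or $\bu'$.
\end{proof}

\subsection{Construction of the change of variables}

Commuting fields give coordinates. Here we must also show that the new coordinates, and the inverse map, involve only finitely many past values.

\begin{proposition}
\label{prop:lin}
System \eqref{sys} is state-linearizable if and only if (B) holds.
\end{proposition}

\begin{proof}
Given $\Phi$, write $\Phi_\gamma(\bx)=\Phi((x_{\gamma-\tau_j})_j)$. The two identities of Definition~\ref{def:lin} say that, near $\bo$ and uniformly in $\bu$,
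\begin{equation}
\label{goal}
x_0=\Psi\big((\Phi_{-\tau_j})_j\big),\qquad F^\bu\Phi_0=\sum_iA_i\Phi_{-r_i}+g\big((u_{-r_i})_i\big).
\end{equation}
If they hold, then every $G^\bu\Phi_\gamma$ is constant. By induction, so is every $(\ad_F^jG^\bu)\Phi_\gamma$. The brackets in (B) therefore annihilate all $\Phi_\gamma$, hence all $x_\gamma$, and so they vanish.

Conversely, assume (B).

\smallskip
\emph{Step 1: a commutative spanning family.}
Let $X^{\gamma,a}$ be the derivative of $F^\bu$, at $\bu=\bo$, with respect to the $a$th component of $u_\gamma$. Let $\cL$ be the real span of the fields $\ad_F^lX^{\gamma,a}$ with $l<n$. Differentiate (B) in the control values and use the Jacobi identity
\begin{equation*}
[\ad_F^{i+1}X',\ad_F^lX]=[F,[\ad_F^iX',\ad_F^lX]]-[\ad_F^iX',\ad_F^{l+1}X].
\end{equation*}
We find that $\cL$ commutes with $\cL$ and with $[F,\cL]$ on $U^\Gamma$, for one ball $U$. One ball suffices because fields carried by disjoint sets commute, so that only finitely many pairs of generators matter up to translation. In the same way, for each finite $S$ there is a ball on which $\cL$ commutes with all $G^\bu$ such that $\bu$ vanishes off $S$.

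For a field $Y$ carried by a finite set, put $\hat Y(\lambda)=\sum_\gamma e^{-\lambda\gamma}Y_\gamma(\bo)$. This function determines $Y(\bo)$. Since $F(\bo)=0$, we have
\begin{equation}
\label{symbol}
Y=\ad_F^lX^{\gamma,a}\quad\Longrightarrow\quad\hat Y(\lambda)=e^{-\lambda\gamma}(-A(\lambda))^lB(\lambda)e_a.
\end{equation}
Suppose that finitely many rows $p_\gamma$ satisfy $\sum_\gamma p_\gamma Y_\gamma(\bo)=0$ for all $Y\in\cL$. Put $P=\sum_\gamma p_\gamma e^{\lambda\gamma}$. By \eqref{symbol}, every coefficient of the exponential sums $PA^lB$, $l<n$, is zero. Hence $P=0$.

Thus, for every finite $S$, finitely many fields of $\cL$ have restrictions to $S$ that span $(\R^n)^S$ near $\bo$. Let $e^Z$ denote the time-one flow of $Z$. We record two consequences.
\begin{itemize}
\item[(i)] A local function that each $Y\in\cL$ annihilates near $\bo$ is constant near $\bo$.
\item[(ii)] As $Z$ runs over any neighbourhood of zero in the span of these finitely many fields, the restrictions of $e^Z\bo$ to $S$ cover a neighbourhood of zero.
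\end{itemize}

Let $Y\in\cL$. By \eqref{symbol} and the Cayley--Hamilton theorem, there is $Y'\in\cL$ such that $V=[F,Y]-Y'$ vanishes at $\bo$. Since $V$ commutes with $\cL$, it vanishes at $e^Z\bo$ for small $Z$. By (ii),
\begin{equation}
\label{invariant}
[F,Y]=Y'\quad\text{near }\bo.
\end{equation}

\smallskip
\emph{Step 2: finite memory.}
Only finitely many generators of $\cL$ have a non-zero component at site $0$. So the functions $Y_0$, $Y\in\cL$, form a space of finite dimension and depend on a finite set $S$ of sites. The subspace
\begin{equation*}
\mathcal K=\{Y\in\cL:\ Y_0=0\text{ near }\bo\}
\end{equation*}
has finite codimension $d$. After shrinking $U$, we have $Y_0=0$ on $U^\Gamma$ for all $Y\in\mathcal K$.

Let $Z$ range over a small neighbourhood of zero as in (ii), for this $S$. Choose a ball $U_1$ such that $e^{tZ}$ maps $U_1^\Gamma$ into $U^\Gamma$ for all these $Z$ and $0\leq t\leq1$. The function $h_Z(\bx)=(e^Z\bx)_0$ is local and depends only on sites $\leq0$. The flow of $Z$ preserves every $Y\in\cL$, so
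\begin{equation*}
Yh_Z=Y_0\circ e^Z\quad\text{on }U_1^\Gamma.
\end{equation*}
Hence $\mathcal K$ annihilates all $h_Z$ on $U_1^\Gamma$. By (ii), $\mathcal K$ is exactly the common kernel of the maps $Y\mapsto(Yh_Z)(\bo)$.

We can therefore choose $d$ scalar components $h=(h^1,\ldots,h^d)$ of the functions $h_Z$ so that the functionals $Y\mapsto(Yh^i)(\bo)$ form a basis of $(\cL/\mathcal K)^*$. The $n$ components of $h_0=x_0$ give independent functionals, and we include them in $h$.

Let $Z^1,\ldots,Z^d$ be a basis of $\cL$ modulo $\mathcal K$. The matrix $M=(Z^jh^i)_{i,j}$ is invertible near $\bo$. The $\R^d$-valued one-form $\omega=M^{-1}dh$ involves finitely many sites, all $\leq0$. Call them $-\tau_0=0,-\tau_1,\ldots,-\tau_N$.

For $Y\in\cL$, the function $\omega(Y)$ is constant: it is the coordinate vector of $Y$ modulo $\mathcal K$. So, for $Y,Y'\in\cL$,
\begin{equation*}
d\omega(Y,Y')=Y\omega(Y')-Y'\omega(Y)-\omega([Y,Y'])=0.
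\end{equation*}
By the spanning property, $\omega$ is closed near $\bo$. Write $\omega=d\zeta$, where $\zeta$ depends on the same sites and $\zeta(\bo)=0$. The map $\zeta$ is a submersion and $dh=M\,d\zeta$. Hence $h$ is a smooth function of $\zeta$ near $\bo$. In particular, $x_0=\psi(\zeta)$ for a smooth $\psi$. Define
\begin{equation*}
\Phi_0=D\psi(0)\,\zeta.
\end{equation*}
Its differential at $\bo$ is $dx_0$.

\smallskip
\emph{Step 3: proof of \eqref{goal}.}
Call a local function $\chi$ \emph{linear} if $\chi(\bo)=0$ and each $Y\chi$, $Y\in\cL$, is constant near $\bo$. The functions $\zeta$ and $\Phi_0$ are linear. So are the translates $\Phi_\gamma$, because $\cL$ is invariant under translation. By (i), a linear function is determined near $\bo$ by its differential at $\bo$. Thus every linear $\chi$ satisfies
\begin{equation}
\label{expand}
\chi=\sum_\gamma\frac{\partial\chi}{\partial x_\gamma}(\bo)\,\Phi_\gamma\quad\text{near }\bo.
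\end{equation}
Apply this to $\zeta$ and substitute in $x_0=\psi(\zeta)$. We obtain the first identity in \eqref{goal}, with $D\Psi(0)=(I,0,\ldots,0)$.

Next, $Y(F\Phi_0)=F(Y\Phi_0)-[F,Y]\Phi_0$ is constant near $\bo$ by \eqref{invariant}. So $F\Phi_0$ is linear. Its differential at $\bo$ is $\sum_iA_i\,dx_{-r_i}$, and \eqref{expand} gives $F\Phi_0=\sum_iA_i\Phi_{-r_i}$.

Finally, $G^\bu\Phi_0$ involves $\bx$ and $\bu$ only at a fixed finite set of sites, so we may assume that $\bu$ vanishes off that set. Take finitely many $Y\in\cL$ that span over it. On a ball independent of $\bu$ we have $Y(G^\bu\Phi_0)=G^\bu(Y\Phi_0)=0$. On such a ball $G^\bu\Phi_0$ equals its value at $\bo$, which is $g((u_{-r_i})_i)$. This proves \eqref{goal}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (c) holds, then \eqref{Elin} gives $E\geq0$ for all pairs of processes in a small ball. So (a) follows from \eqref{incr}. Clearly (a) implies (b).

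Assume (b). By Lemma~\ref{lem:R} and Propositions~\ref{prop:comm} and \ref{prop:lin}, the system is state-linearizable. By Lemma~\ref{lem:interp}, for large $T$ the points $z^u\{T\}$ given by small smooth controls cover a neighbourhood of $0$. Lemma~\ref{lem:E} and \eqref{Elin} show that $\Lambda$ lies above all its tangent planes there. Hence (c) holds.

The equivalence with (B) is Proposition~\ref{prop:lin}. Condition (b) was used only for the costs constructed in Lemma~\ref{lem:E}, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(1) Given a mixture $\mu$, let $\mu_s$ be the mixture that gives weight $s$ to $\mu$ and weight $1-s$ to the zero control. By analytic dependence on parameters, $s\mapsto x^{\mu_s}(T)$ is analytic on $[0,1]$. For small $s$ it equals $\Psi(s\,z^\mu\win T)$, by \eqref{repr}. So $x^\mu(T)$ is determined by $z^\mu\win T$, and this defines the extension. It agrees with $\Psi$ near $0$ by Lemma~\ref{lem:interp}.

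Translating controls to the right, we can bring any finite number of them to a common horizon. Hence the points $z^\mu\{T\}$ form exactly the set $\mathcal Z$, and on it $\Lambda(z^\mu\{T\})=f^0(x^\mu[T])$.

(2) Suppose that the system is state-linearizable and that $\Lambda$ is convex on $\mathcal Z$. Then $f^0(x^\mu[t])$ is convex in the weights of $\mu$. So $E\geq0$ for all pairs of processes, and extremals are optimal by \eqref{incr}.

Conversely, suppose that all extremals are optimal. The system is state-linearizable by Theorem~\ref{thm:main}, and $E(T)\geq0$ for all pairs of processes by Lemma~\ref{lem:E}. We extend this inequality to mixtures by chattering; compare \cite{WZ}.

Let $\mu$ be a mixture of $u_1,\ldots,u_p$. Split $[0,1)$ into intervals $J_i$ of lengths $\mu_i$. Put $u^\nu(t)=u_i(t)$ when the fractional part of $\nu t$ lies in $J_i$. By Dirichlet's theorem, we can let $\nu\to\infty$ through integers for which every $\nu r_l$ tends to $0$ modulo $1$. Outside a subset of $[0,T]$ whose measure tends to zero, the same index $i$ is then used at all the instants $t-r_l$. Hence $\chi(t,u^\nu[t])$ converges weakly$^*$ to $\sum_i\mu_i\chi(t,u_i[t])$ for every continuous $\chi$.

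Approximate in this way two mixtures $\mu,\mu'$ of the same controls. By the Arzel\`a--Ascoli theorem and uniqueness, the responses converge uniformly to $x^\mu$ and $x^{\mu'}$. Likewise, the solutions of \eqref{var} converge to the derivative of $x^\mu$ in the direction $\mu'-\mu$. So the function $\mathcal J(\mu)=f^0(x^\mu[T])$ satisfies
\begin{equation*}
\mathcal J(\mu')\geq\mathcal J(\mu)+D\mathcal J(\mu)(\mu'-\mu).
\end{equation*}
It is therefore convex in the weights. Since $z^\mu$ is affine in the weights, $\Lambda$ is convex on $\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
The controls on $[0,T]$ form a weakly compact convex subset of $L^2$. On it the functional $\mathcal J_q(u)=\int_0^Tq(t)f^0(x[t])\,dt$ is weakly continuous. So minimizers exist. Suppose that they are always unique. We use the conjugacy argument known from the theory of Chebyshev sets \cite{Asplund}.

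Let $\varphi=\mathcal J_q+\|\cdot\|^2$ on the set of controls, and $\varphi=+\infty$ elsewhere. For each $h\in L^2$, the function $(h,\cdot)-\varphi$ has a unique maximizer $u_h$. By weak compactness, $u_{h'}$ converges weakly to $u_h$ as $h'\to h$ in norm. Hence the conjugate $\varphi^*$ has G\^ateaux derivative $u_h$ at $h$. If $h\in\partial\varphi^{**}(u)$, it follows that $u=u_h$ and $\varphi^{**}(u)=\varphi(u)$.

Every $u$ in the domain of $\varphi^{**}$ is the limit of its proximal points. At these points $\varphi^{**}$ has a subgradient and is at most $\varphi^{**}(u)$. Lower semicontinuity of $\varphi$ now gives $\varphi=\varphi^{**}$. Thus $\mathcal J_q+\|\cdot\|^2$ is convex.

Replacing $q$ by large multiples of itself, we find that $\mathcal J_q$ is convex. As $f$ is affine in $v$, mixing controls is the same as averaging them. So $\int_0^TqE\geq0$ for all pairs of processes. By \eqref{incr}, condition (a) of Theorem~\ref{thm:main} holds, and hence so does (c).
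\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
A ball $U$ has the property in (a) if and only if
\begin{equation}
\label{flat}
x(T)=\tilde x(T)\ \Longrightarrow\ \xi(T)=0\qquad\text{for all pairs of processes in }U.
\end{equation}
Indeed, \eqref{flat} is sufficient by \eqref{incr}. Conversely, take any value of $\eta(T)$ and put $g^0(t,v)=\eta(t)f(x[t],v)$. Then $(x,u)$ is an extremal, so \eqref{incr} gives $\eta(T)\xi(T)\geq0$. Hence $\xi(T)=0$.

Assume (b), and take two processes in a small ball with $x(T)=\tilde x(T)=b$. Both $z^u$ and $z^{\tilde u}$ satisfy the affine relation $z(T)=\phi(b)+\sum_jC_j(b)z(T-\tau_j)$. So do their convex combinations. Near the origin, \eqref{normal} determines $x(t)$ uniquely from $z\win t$. The mixture with weights $1-s$ and $s$ therefore ends at $b$ for small $s$. This gives \eqref{flat}.

Assume (a). Then \eqref{flat} implies (R), so the system is state-linearizable. By \eqref{transfer} and Lemma~\ref{lem:interp}, for all small $\zeta,\tilde\zeta\in\R^{n(N+1)}$,
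\begin{equation}
\label{level}
\Psi(\zeta)=\Psi(\tilde\zeta)\ \Longrightarrow\ D\Psi(\zeta)(\tilde\zeta-\zeta)=0.
\end{equation}
Let $\phi$ be the local inverse of $\Psi(\cdot,0,\ldots,0)$. Put $C_j(x)=-(\partial_0\Psi)^{-1}\partial_j\Psi$, evaluated at $(\phi(x),0,\ldots,0)$. Then $\phi(0)=0$, $D\phi(0)=I$ and $C_j(0)=0$. Taking $\zeta=(\phi(x(t)),0,\ldots,0)$ and $\tilde\zeta=z\win t$ in \eqref{level} gives \eqref{normal}.

It remains to prove triangularity, for which we may assume $N\geq1$. Near $\bo$ we have $\Phi_\gamma=\phi(x_\gamma)+\sum_jC_j(x_\gamma)\Phi_{\gamma-\tau_j}$ for every $\gamma$. Differentiate with respect to $x_{-a}$, where $0<a\in\Gamma$, and iterate:
\begin{equation*}
\frac{\partial\Phi_0}{\partial x_{-a}}=\Big(\sum C_{j_1}(x_{-a_0})\,C_{j_2}(x_{-a_1})\cdots C_{j_p}(x_{-a_{p-1}})\Big)\frac{\partial\Phi_{-a}}{\partial x_{-a}}.
\end{equation*}
The finite sum runs over the chains $0=a_0<\cdots<a_p=a$ with $a_l-a_{l-1}=\tau_{j_l}$. The last factor is invertible. If $a>\tau_N$, the left-hand side is zero, and hence so is the sum.

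Fix one such chain, and set $x_\gamma=0$ at all sites other than its points $-a_l$. Since $C_j(0)=0$, only this chain and its subchains contribute to the sum. By induction on $p$, each product vanishes separately. Thus every product of more than $\tau_N/\tau_1$ matrices $C_j(x)$, with independent small arguments, is zero.

Put $V_0=\R^n$, and let $V_{l+1}$ be the span of all the spaces $C_j(x)V_l$. These spaces decrease to $\{0\}$. In a basis adapted to them, all $C_j(x)$ are strictly lower triangular.
\end{proof}

\begin{remark}
All data $\phi,C_j$ as in Theorem~\ref{thm:point}(b) occur. Substituting \eqref{normal} into itself $n$ times gives $\Phi$, by triangularity, and the implicit function theorem gives $\Psi$. These maps turn any smooth autonomous state-linear system, near the origin, into a system \eqref{sys} with finitely many delays.
\end{remark}

\begin{remark}
\label{rem:sharp}
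In Theorem~\ref{thm:main} one can neither fix the weight $q$ nor drop Assumption~\ref{as:cost}. The scalar system $\dot x=-x+x^2+u$ violates (B). Mangasarian's argument \cite{Man} shows that an extremal of (P) is optimal whenever $\eta(t)x^2-q(t)f^0(x)$ is concave in $x$. For $f^0=x^2$ and $q=1$, this holds for all extremals with $|x|<1/10$, since \eqref{adj} gives $|\eta|\leq1/4$. For $f^0=x$ it holds for every $q\geq0$, since then $\eta\leq0$.
\end{remark}

% -------------------------------

\section{Two illustrative examples}
\label{sec:examples}

\subsection*{A non-linear problem whose extremals are optimal}

Let $r>0$ and $\Omega=\R$. Consider
\begin{equation*}
\dot x_1(t)=u(t),\qquad \dot x_2(t)=x_1(t)-x_1(t-r)u(t)-x_1(t)u(t-r),
\end{equation*}
with the non-convex state cost
\begin{equation*}
f^0=x_1(t)^2+\big(x_2(t)+x_1(t)x_1(t-r)\big)^2.
\end{equation*}
Both assumptions hold. No local diffeomorphism $z=\phi(x)$ makes the system state-linear. Indeed, the new coefficient of $u(t)$ would be $D\phi(x(t))\,(1,-x_1(t-r))^{\top}$, and this is constant only if $\partial\phi/\partial x_2=0$. However, the variables
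\begin{equation*}
z_1(t)=x_1(t),\qquad z_2(t)=x_2(t)+x_1(t)\,z_1(t-r)
\end{equation*}
satisfy $\dot z_1=u$ and $\dot z_2=z_1$, and $f^0=|z(t)|^2$. By Theorem~\ref{thm:global}, every extremal of every problem (P) is globally optimal. The change of variables has the form \eqref{normal}, so Theorem~\ref{thm:point}(a) holds too.

\subsection*{An epidemic model}

Consider Cooke's model \cite{Cooke}, with incubation delay $r>0$, and add a treatment that acts with delay $s\geq0$:
\begin{equation*}
\dot I(t)=\beta\,(1-I(t))\,I(t-r)-(\alpha+u(t-s))\,I(t),\qquad \beta>\alpha>0.
\end{equation*}
Here $\Omega$ is a neighbourhood of $0$, and the system starts at the endemic equilibrium $I^*=1-\alpha/\beta$. In the variable $x=\log(I/I^*)$ it reads
\begin{equation*}
\dot x(t)=\beta\,(e^{-x(t)}-I^*)\,e^{x(t-r)}-\alpha-u(t-s).
\end{equation*}
Assumption~\ref{as:rank} holds, since $B(\lambda)=-e^{-\lambda s}$. Let $\bu$ have the single non-zero entry $u_{-s}=c$. Then $G^\bu=-c\,\partial/\partial x_0$, and
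\begin{equation*}
[G^\bu,[F,G^\bu]]_0(\bo)=-c^2\beta\neq0.
\end{equation*}
So (B) fails, whatever the delays. Take any state cost satisfying Assumption~\ref{as:cost}, such as $(I(t)-I^*)^2$. By Theorem~\ref{thm:main}, there are problems (P), with convex control cost, that have non-global strict strong local minimizers arbitrarily close to the endemic equilibrium.

% -------------------------------

\section{Conclusion}
\label{sec:conclusion}

For smooth autonomous delayed systems near a weakly controllable equilibrium, and state costs with a strict minimum there, the hypotheses of the state-linear sufficiency theorem are necessary as well as sufficient. The only freedom left is a change of state variables with finite memory. For point targets that change must have the triangular form \eqref{normal}. No commensurability of the delays is needed.

Time-dependent systems and variable delays are not covered here. Nor is the classification for one fixed weight $q$, which by Remark~\ref{rem:sharp} contains further systems.

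% -------------------------------

\end{document}
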